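\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[algo2e,ruled]{algorithm2e}

\def\grad{\nabla}
\def\E{{\mathbb E}}
\def\G{{\cal G}}
\def\F{{\cal F}}
\def\cost{\operatorname{cost}}
\def\capa{\operatorname{cap}}
\def\prox{\operatorname{prox}}
\def\run{\operatorname{run}}
\def\qed{\hfill$\Box$}

\title{Near-Optimal Parallel SGD for Smooth Convex Finite Sums\\ on Every Oracle Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one variance-reduced SGD method whose linear rate of convergence is the best possible, up to logarithmic factors, on every parallel architecture described by an oracle graph. The objective is a strongly convex average of $N$ smooth convex components, with condition number $\kappa\ge4$, and any worker may evaluate any component. The best rate is governed by a single combinatorial quantity of the graph. We also treat components that are partitioned once, at random, over $P\ge2$ nodes, each making $K$ gradient evaluations per round. Relative accuracy $\epsilon\le1/4$ then takes
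$\big(1+\sqrt{\kappa/\min\{K,N/P\}}+(N+\sqrt{N\kappa})/(PK)\big)\log(1/\epsilon)$
rounds, up to factors polylogarithmic in the parameters and the dimension. The lower bounds hold in high dimension, for all randomized algorithms that see the components only through values and gradients, with no limit on message size.
\end{abstract}

{\bf Introduction.}
Consider the minimization of $f(w)=\frac1N\sum_{i=1}^N f_i(w)$ over $w\in{\mathbb R}^d$, where $N\ge2$. Throughout, each $f_i$ is convex with $1$-Lipschitz gradient and $f$ is $(1/\kappa)$-strongly convex, with $\kappa$ known. Let $w^\star$ be the minimizer and $f^\star=f(w^\star)$. For a starting point $w^0$, the {\it relative error} of $w$ is $(f(w)-f^\star)/(f(w^0)-f^\star)$. After scaling, this covers regularized linear classifiers with least squares, logistic or squared hinge loss.\footnote{For the objective $\frac\lambda2\|w\|^2+\sum_i l(w\cdot x_i,y_i)$ with $\|x_i\|\le1$ and $\lambda$ of order one, $\kappa$ is of order $N$.} On one machine the problem is understood: about $N+\sqrt{N\kappa}$ component gradients are necessary and sufficient~\cite{katyusha,ws16}.

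Mahajan, Keerthi, Sundararajan and Bottou~\cite{mksb} asked how such example-wise methods can be run in parallel while keeping a linear rate. Their $P$ nodes each make $s$ SGD passes over a local objective, tilted to agree with the global gradient. They state a global linear rate and observe that it depends on $s$ and $P$, but they do not determine the dependence. Behind this lies a wider question: {\it what is the best linear rate that a given parallel architecture allows, and which method attains it?}

Later work answers parts of this question. Let $n=N/P$. Mini-batch Katyusha~\cite{katyusha} spreads the optimal work over up to $\sqrt N$ nodes, but it synchronizes $\sqrt\kappa$ times. Accelerated distributed SVRG~\cite{lee} needs only about $1+\sqrt{\kappa/n}$ rounds, and a matching bound holds for a restricted class of algorithms~\cite{lee}; see also~\cite{as15}. It uses extra resampled data and makes a full pass in each round. Other analyses for partitioned data assume quadratic losses or closeness of the local Hessians~\cite{dane,shamir16,spag}.

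Woodworth et al.~\cite{graph} modeled general architectures by {\it oracle graphs}. They proved lower bounds in terms of depth and size, and pointed out gaps to the known algorithms. Nearly tight results have since been obtained for particular architectures. Examples are intermittent communication with bounded gradient variance~\cite{wbss} or under interpolation~\cite{novoselov}, and workers of unequal speed on non-convex finite sums~\cite{freya}. We know of no earlier characterization that covers all graphs.

We answer the question, up to logarithmic factors, for the class of problems above. Theorem~1 gives a method that halves the expected error using about $1+\sqrt{\kappa/b}$ batches of size $b$ or more, {\it for all $b$ at once}. Theorem~2 shows that this one method is near-optimal on every oracle graph with shared data. Theorem~3 returns to the setting of~\cite{mksb} and, for a random partition, gives the dependence of the best rate on $s$ and $P$.

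\medskip
{\bf A multiscale SGD method.}
A {\it batch} of size $b$ is a group of $b$ gradient evaluations, none of which depends on the result of another. Let $\Delta_b(u,v)$ be the average of $\grad f_i(u)-\grad f_i(v)$ over $b$ fresh independent uniform indices. If $b\ge N$, we use each index once instead. We count $\Delta_b$ as two batches of size $\min\{b,N\}$.

Put $D(u;v)=f(u)-f(v)-\grad f(v)\cdot(u-v)$. Smoothness and convexity of each $f_i$ give the standard bound $\frac1N\sum_i\|\grad f_i(u)-\grad f_i(v)\|^2\le2D(u;v)$, as in SVRG~\cite{svrg}. Hence $\Delta_b$ is unbiased and
\begin{equation}
\E\|\Delta_b(u,v)-\grad f(u)+\grad f(v)\|^2\le\tfrac2b\min\{D(u;v),D(v;u)\}.
\label{var}
\end{equation}

The {\it state} of the method is a triple $\sigma=(A,Y,z)$ with $A>0$ and $Y,z\in{\mathbb R}^d$. Its {\it point} is $y=Y/A$. Subscripts and superscripts on $\sigma$ carry over to $A,Y,z,y$. Algorithm~1 places accelerated gradient steps~\cite{at} at the leaves of a binary tree. Each call receives an estimate $g$ of the gradient at its point. The estimate is refreshed halfway through the call, with a batch whose size is roughly the square of the number of steps that it must serve. Every call ends by moving the whole state slightly back toward where the call began.

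\begin{algorithm2e}[h]
\caption{One cycle of multiscale SGD, starting from $w$}
Set $L=\lceil\log_2(12\sqrt\kappa)\rceil$, $c=\frac1{2(L+1)}$, $a=\frac{\sqrt\kappa}2$ and $b_h=2(L+1)^24^h$\;
Output the point of the state $\run(L,(\kappa,\kappa w,w),\grad f(w))$\;
\BlankLine
{\bf Procedure} $\run(h,\sigma,g)$, where $\sigma=(A,Y,z)$ and $y=Y/A$:\\
\eIf{$h=0$}{
1. Set $x=(Y+az)/(A+a)$ and $z'=z-a\,(g+\Delta_1(x,y))$\;
2. Set $\sigma'=(A+a,\;Y+az',\;z')$\;
}{
3. Set $\sigma_1=\run(h-1,\sigma,g)$\;
4. Set $g_1=g+\Delta_{b_h}(y_1,y)$\;
5. Set $\sigma'=\run(h-1,\sigma_1,g_1)$\;
}
6. Return $\sigma^+=(1-c)\,\sigma'+c\,\sigma$\;
}
\end{algorithm2e}

Nested and tree-shaped gradient estimates have been used without acceleration~\cite{snvrg,asi}. Step~6 has the form of a Lookahead step~\cite{lookahead}, and it plays the part of the negative momentum in~\cite{katyusha}. The new point is that applying it to the whole accelerated state, at every level, loses only a factor $1-c$ per level. Nesting accelerated solvers as black boxes would lose a constant factor per level.

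Define $\cost(b)=\min\{1,\sqrt{b/\kappa}\}$. The cost of a sequence of batch sizes is the sum of the costs of its terms.

\medskip
{\bf Theorem 1.} {\it Let $\kappa\ge2$. The output $w^+$ of one cycle satisfies $\E f(w^+)-f^\star\le\frac12(f(w)-f^\star)$. The cycle uses a fixed sequence of batch sizes, of cost at most $\Gamma=70(L+1)^2=O(\log^2\kappa)$. For every $b\ge1$, at most $1+O(\sqrt{\kappa/b}\,\log\kappa)$ of its batches have size $b$ or more.}

\medskip
Summing over $b\le N$ shows that a cycle makes $O(N+\sqrt{N\kappa}\log\kappa)$ evaluations. The proof views an error $e$ in the gradient estimate as a linear tilt of $f$, and lets the potential carry that tilt:
\[
\Psi_e(\sigma)=A\,(f(y)-f^\star)+\tfrac12\|z-w^\star\|^2+e\cdot(Y-Aw^\star).
\]
A call at height $h$ increases $A$ by the fixed amount $a_h=2^h(1-c)^{h+1}a$. Note that $c\le1/8$ and $b_h=4^h/(2c^2)$.

\medskip
{\bf Lemma 1.} {\it Fix a state $\sigma$ with $A\ge\kappa$ and any vector $g$. Let $e=g-\grad f(y)$, $\sigma^+=\run(h,\sigma,g)$ and $q=(Y^+-Y)/a_h-z$. Then}
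\begin{equation}
\E\Big[\Psi_e(\sigma^+)+\tfrac c2\|z^+-z\|^2+\tfrac c2\|q\|^2+c\kappa D(y;y^+)\Big]\le\Psi_e(\sigma).
\label{inv}
\end{equation}

{\it Proof.} We use induction on $h$. Step~6 scales the increments of $A$ and $Y$ equally, so $q=(Y'-Y)/(A'-A)-z$. We first show that
\begin{equation}
\E\big[\Psi_e(\sigma')+\tfrac{7c}{12}\|q\|^2\big]\le\Psi_e(\sigma).
\label{pre}
\end{equation}

Let $h=0$, so that $q=z'-z$. Write $g+\Delta_1(x,y)=\grad f(x)+e+\xi$, with $\E\xi=0$. We have $y'-x=aq/A'$ and $a^2/A'\le1/4$. Smoothness, convexity and the definition of $z'$ give, in turn,
\begin{align*}
A'f(y')&\le A'f(x)+a\grad f(x)\cdot q+\tfrac18\|q\|^2,\\
A'f(x)&\le Af(y)+af^\star+a\grad f(x)\cdot(z-w^\star)-AD(y;x),\\
\tfrac12\|z'-w^\star\|^2&=\tfrac12\|z-w^\star\|^2-a(\grad f(x)+e+\xi)\cdot(z'-w^\star)-\tfrac12\|q\|^2 .
\end{align*}
The last term of $\Psi_e$ grows by $a\,e\cdot(z'-w^\star)$. Adding these relations,
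\[
\Psi_e(\sigma')\le\Psi_e(\sigma)-a\,\xi\cdot(z-w^\star)-a\,\xi\cdot q-\tfrac38\|q\|^2-AD(y;x).
\]
Now $-a\,\xi\cdot q\le\frac18\|q\|^2+2a^2\|\xi\|^2$, and $2a^2\E\|\xi\|^2\le\kappa D(y;x)$ by (\ref{var}). Since $\frac14\ge\frac{7c}{12}$, (\ref{pre}) follows.

Let $h\ge1$, and let $q_1,q_2$ be the vectors $q$ of the two inner calls. The error passed to the second call is $g_1-\grad f(y_1)=e+\xi$. Given the first call, $\xi$ has mean zero and $\E\|\xi\|^2\le2D(y;y_1)/b_h$. During the second call, $Y-Aw^\star$ grows by $a_{h-1}(z_1-w^\star+q_2)$. Therefore
\[
\Psi_e(\sigma')-\Psi_e(\sigma_1)=\Psi_{e+\xi}(\sigma')-\Psi_{e+\xi}(\sigma_1)-a_{h-1}\,\xi\cdot(z_1-w^\star+q_2).
\]
The term $\xi\cdot(z_1-w^\star)$ has mean zero. Since $a_{h-1}^2\le4^h\kappa/16$,
\[
-a_{h-1}\E[\xi\cdot q_2]\le\tfrac c{16}\E\|q_2\|^2+\tfrac4c\,a_{h-1}^2\E\|\xi\|^2\le\tfrac c{16}\E\|q_2\|^2+c\kappa\,\E D(y;y_1).
\]
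Apply (\ref{inv}) to the first call with error $e$, and conditionally to the second call with error $e+\xi$. The terms in $D(y;y_1)$ cancel, leaving
\[
\E\big[\Psi_e(\sigma')+\tfrac{7c}{16}\big(\|z_1-z\|^2+\|q_1\|^2+\|q_2\|^2\big)\big]\le\Psi_e(\sigma).
\]
As $q=\frac12(q_1+q_2+z_1-z)$, the three squares sum to at least $\frac43\|q\|^2$. This proves (\ref{pre}).

It remains to account for step~6. Since $A^+y^+=(1-c)A'y'+cAy$, and the tilt is linear in the state,
\[
(1-c)\Psi_e(\sigma')+c\Psi_e(\sigma)-\Psi_e(\sigma^+)
=(1-c)A'D(y';y^+)+cAD(y;y^+)+\tfrac{c}{2(1-c)}\|z^+-z\|^2 .
\]
Combine this with (\ref{pre}) and $(1-c)\frac{7c}{12}\ge\frac c2$ to get (\ref{inv}). \qed

\medskip
{\it Proof of Theorem 1.} At the root $e=0$, and $\Psi_0(\sigma)\le2\kappa(f(w)-f^\star)$ by strong convexity. Since $(1-c)^{L+1}\ge\frac12$, we have $A^+\ge\kappa+2^La/2\ge4\kappa$. Lemma~1 gives the first claim.

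There is one initial batch of size $N$. Height $h$ contributes $2\cdot2^{L-h}$ batches of size at most $b_h$, and $2^L\le24\sqrt\kappa$. So each of the $L+1$ heights costs at most $68(L+1)$. Finally, $b_h\ge b$ forces $2^{-h}\le(L+1)\sqrt{2/b}$, and a geometric sum gives the last claim. \qed

\medskip
{\bf The best rate on any oracle graph.}
Following~\cite{graph}, an oracle graph is a finite partially ordered set $(\G,\prec)$ with $W\ge1$ vertices. At vertex $u$, an algorithm chooses an index $i_u$ and any point $w_u$, and receives $f_{i_u}(w_u)$ and $\grad f_{i_u}(w_u)$. Its choice may be any measurable function of a shared random seed and of the answers at all vertices $u'\prec u$. The output may depend on the seed and on all answers. Any fixed schedule of local steps, delays, unequal speeds or failures gives such a graph. Let $\epsilon^\star(\G)$ be the minimax expected relative error on $\G$, with the supremum taken over the dimension.

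For sets of vertices, write $I\prec I'$ if every vertex of $I$ precedes every vertex of $I'$. A sequence of sizes $(\beta_1,\ldots,\beta_J)$ {\it fits} in $\G$ if there are sets $I_1\prec\cdots\prec I_J$ such that each $I_r$ has at least $\beta_r$ vertices. The {\it capacity} of the graph is
\[
\capa(\G)=\min\Big\{\sum_r\cost(\beta_r)\;:\;\beta_r\in\{1,\ldots,N\},\ (\beta_1,\ldots,\beta_J)\mbox{ does not fit in }\G\Big\}.
\]

{\bf Theorem 2.} {\it There is an absolute constant $C$ such that, for every oracle graph and all $N\ge2$ and $\kappa\ge4$,
\[
\tfrac14\exp\big(-C\log(2W)\log(N)\,\capa(\G)\big)\;\le\;\epsilon^\star(\G)\;\le\;2\exp\Big(-\frac{\capa(\G)}{C\log^2\kappa}\Big).
\]
The upper bound is attained by repeating Algorithm~1.}

\medskip
Up to logarithmic factors, the capacity is thus the number of correct digits that the architecture can deliver. Neither the steps nor the batch sizes of a cycle depend on the graph. Only the placement of the batches does.

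For the lower bound, we turn a sequence that does not fit into a hard function. We allow the algorithm to be restricted in the indices it may use at each vertex, since Theorem~3 needs this. Let $|I|$ be the number of vertices in $I$, or any smaller fixed bound on the number of distinct indices that they can query.

\medskip
{\bf Lemma 2.} {\it Let $\kappa\ge4$, and let $\beta_1,\ldots,\beta_J$ be integers in $[1,N/2]$. Suppose there are no sets $I_1\prec\cdots\prec I_J$ with $|I_r|>\beta_r$ for all $r$. Put
\[
m=\lceil\log_2(8W^3)\rceil,\qquad \Pi=\prod_{r=1}^J\big(1+4\sqrt{\beta_r/\kappa}\big)^{3m}.
\]
If $d$ exceeds a fixed polynomial in $W$, $\kappa$ and $\Pi$, then every algorithm on $\G$ has an instance on which its relative error is at least $1/(2\Pi^2)$ with probability at least $1/2$.}

\medskip
Random rotations with flat regions come from~\cite{ws16}, and chains whose links are found only by chance come from~\cite{acdfsw,wbss}. Here the links are arbitrarily unequal in rarity. We keep the signal from dying out by placing them on a non-uniform mesh.

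\medskip
{\it Proof.} We may assume $J\le W+1$, since the first $W+1$ terms already satisfy the hypothesis. Take $w^0=0$.

{\it (1) The instance.} There are $T=mJ$ links, in $J$ consecutive groups of $m$. For link $j$ in group $r$, let $M_j$ be a uniformly random set of $\lfloor N/(2\beta_r)\rfloor$ indices. Its density $p_j$ lies in $[\frac1{4\beta_r},\frac1{2\beta_r}]$. Let $v_0,\ldots,v_T$ be a uniformly random orthonormal frame. The sets and the frame are independent. Put
\[
\omega=2/\sqrt\kappa,\qquad \ell_0=0,\qquad \ell_j=p_j^{-1/2}\ \ (1\le j\le T),\qquad \ell_{T+1}=1/\omega,\qquad \mu_j=\ell_j+\ell_{j+1}.
\]
Let $x_j=\sqrt{\ell_j/\mu_{j-1}}\;v_{j-1}-\sqrt{\ell_j/\mu_j}\;v_j$ and $\delta=1/(32T\kappa\Pi^2)$. Define
\[
f_i(w)=\Big(\frac1{2\kappa}+\delta T\Big)\|w\|^2-\frac{v_0\cdot w}{\sqrt{\mu_0}}+\frac14\sum_{j:\,i\in M_j}\psi_j(w),\qquad
\psi_j(w)=\tfrac12\big(x_j\cdot w-\delta\|w\|\big)_+^2 .
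\]
Both coefficients in $x_j$ are at most $1$ in size, and $\sum_jx_jx_j^\top\preceq2\,{\rm Id}$ by the definition of $\mu_j$. Each $\psi_j$ has Lipschitz gradient. Where $\psi_j>0$, with $\bar w=w/\|w\|$, its Hessian is
\[
(x_j-\delta\bar w)(x_j-\delta\bar w)^\top-\delta\,(x_j\cdot\bar w-\delta)({\rm Id}-\bar w\bar w^\top).
\]
This lies between $-2\delta\,{\rm Id}$ and $x_jx_j^\top+4\delta\,{\rm Id}$. So, almost everywhere, the Hessian of $f_i$ has eigenvalues between $1/\kappa$ and $1/\kappa+\frac12+3\delta T\le1$. The instance is therefore admissible.

{\it (2) The last direction matters.} Let $f^\circ$ be the average $f$ with $\delta$ replaced by $0$. In the coordinates $t_j=v_j\cdot w/\sqrt{\mu_j}$,
\[
f^\circ(w)=\frac{\|w\|^2}{2\kappa}-t_0+\sum_{j=1}^T\frac{(t_{j-1}-t_j)_+^2}{8\ell_j}.
\]
Starting from $t_T>0$ and $\phi_{T+1}=0$, solve backward
\[
\phi_j=\phi_{j+1}+\mu_jt_j/\kappa\quad(0\le j\le T),\qquad t_{j-1}=t_j+4\ell_j\phi_j\quad(1\le j\le T),
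\]
and scale so that $\phi_0=1$. All these numbers are positive, and the equations are the stationarity conditions of $f^\circ$. So they give its minimizer $w^\circ$, and $\Delta:=f^\circ(0)-f^\circ(w^\circ)=t_0/2$.

Let $Z_j=t_j+4\phi_j/\omega$. Since $1/\kappa=\omega^2/4$,
\[
Z_j\le(1+\omega\mu_j)(t_j+4\phi_{j+1}/\omega),\qquad t_{j-1}+4\phi_j/\omega\le(1+\omega\ell_j)Z_j .
\]
Also $1+\omega\mu_j\le(1+\omega\ell_j)(1+\omega\ell_{j+1})$. Hence $Z_0\le2t_T\prod_{j=1}^T(1+\omega\ell_j)^3\le2\Pi t_T$. Using $Z_0^2\ge16t_0/\omega$ and $\mu_T\ge1/\omega$, we get
\[
\frac{(v_T\cdot w^\circ)^2}{2\kappa}=\frac{\omega^2\mu_Tt_T^2}8\ge\frac\Delta{\Pi^2}.
\]

Let ${\cal C}$ be the cone $\{w:|v_T\cdot w|\le\delta\|w\|\}$. Its distance from $w^\circ$ is at least $(v_T\cdot w^\circ-\delta\|w^\circ\|)/(1+\delta)$, and $\|w^\circ\|^2\le2\kappa\Delta$. By strong convexity, on ${\cal C}$,
\[
f^\circ+\Delta\ge\Delta\Big(\frac{1/\Pi-\delta}{1+\delta}\Big)^2\ge\frac{3\Delta}{4\Pi^2}.
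\]
The functions $f$ and $f^\circ$ have the same linear part. Their remaining parts $H$ and $H^\circ$ are homogeneous of degree two, with $|H-H^\circ|\le2\delta T\|w\|^2\le\theta H^\circ$ for $\theta=1/(8\Pi^2)$. It follows that $\Delta/(1+\theta)\le-f^\star\le\Delta/(1-\theta)$, and that $f(w)\ge f^\circ((1-\theta)w)/(1-\theta)$. So every point of ${\cal C}$ has relative error at least
\[
\frac3{4\Pi^2}-1+\frac{1-\theta}{1+\theta}\ge\frac1{2\Pi^2}.
\]

{\it (3) Links are found one at a time.} Define an {\it ideal run} of the algorithm as follows. The {\it level} $k_u$ of a vertex is the largest exit level among its predecessors, or $0$ if it has none. Its {\it exit level} is $k_u+1$ if $k_u<T$ and $i_u\in M_{k_u+1}$, and is $k_u$ otherwise. Its answer is computed with all links beyond the exit level deleted. The output is treated as the point chosen at an extra vertex that follows all others.

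The {\it $k$-capped run} is defined in the same way, except that levels may not rise above $k$. Its queries $(i_u^k,w_u^k)$ are determined by
\[
\F_k=(\mbox{seed},\,v_0,\ldots,v_k,\,M_1,\ldots,M_k).
\]
If $k_u\le k$ in the ideal run, the cap binds at no predecessor of $u$. Induction along $\prec$ then shows that the ideal query at $u$ is $(i_u^k,w_u^k)$.

For $l>k$, given $\F_k$, the vector $v_l$ is uniform on the unit sphere of a subspace of dimension at least $d-T$. By Markov's inequality, $|v_l\cdot w_u^k|>\frac\delta2\|w_u^k\|$ has probability at most $4/(\delta^2(d-T))$. Take $d\ge T+16(W+1)T^2/\delta^2$. Then with probability at least $3/4$ this happens for no $u,k,l$.

On that event, every link $j\ge k_u+2$ has zero value and gradient at the ideal query of $u$. Link $k_u+1$ is included in the answer whenever it belongs to $f_{i_u}$. So the ideal answers are the true ones, and the ideal run is the true run. Moreover, the output lies in ${\cal C}$ unless its level is $T$.

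{\it (4) Level $T$ is not reached.} Fix a group $r$ and an order interval $I=\{u:u'\preceq u\preceq u''\}$ with $|I|\le\beta_r$. Say that link $j$ {\it hits} $I$ if $i_u^{j-1}\in M_j$ for some $u\in I$. This event is determined by $\F_j$. For $j$ in group $r$, its probability given $\F_{j-1}$ is at most $\beta_rp_j\le1/2$. So all $m$ links of the group hit $I$ with probability at most $2^{-m}$. There are at most $JW^2\le2W^3$ choices of $(r,I)$. With probability at least $3/4$, this happens for none of them.

Suppose the ideal output has level $T$. Tracing levels backward gives vertices $u_1\prec\cdots\prec u_T$, where $u_j$ has level $j-1$ and exit level $j$. Let $I_r$ be the interval from $u_{(r-1)m+1}$ to $u_{rm}$. Every link of group $r$ hits $I_r$, so $|I_r|>\beta_r$ on the event just described. But $I_1\prec\cdots\prec I_J$, contrary to the hypothesis.

Thus the output lies in ${\cal C}$ with probability at least $1/2$, over the instance and the seed. Some fixed instance then has the stated property. \qed

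\medskip
{\it Proof of Theorem 2.} The batches of $\lceil\capa(\G)/\Gamma\rceil-1$ cycles have total cost below $\capa(\G)$, so they fit in $\G$. Each vertex assigned to a batch sees all earlier batches. It can therefore compute the state and make its evaluation. Theorem~1 gives the upper bound.

For the lower bound, take a sequence that attains the capacity. Replace each term $\beta$ by two copies of $\min\{\beta,\lfloor N/2\rfloor\}$. Two disjoint sets, each with more vertices than this, together have at least $\beta$ vertices. So the new sequence satisfies the hypothesis of Lemma~2. Now use
\begin{equation}
\ln\big(1+4\sqrt{\beta/\kappa}\big)\le(4+\ln N)\cost(\beta)\qquad(1\le\beta\le N)
\label{logcost}
\end{equation}
to bound $\ln\Pi$ by $6m(4+\ln N)\capa(\G)$. \qed

\medskip
{\bf Partitioned data.}
Now let each component reside in one node, as in~\cite{mksb}. A uniformly random permutation of the indices is cut into $P\ge2$ lists of length $n=N/P$. Node $p$ can evaluate only the components on list $p$. In a {\it round}, each node makes up to $K$ evaluations, one after another, and then all nodes communicate. Define
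\[
R_1=1+\sqrt{\frac{\kappa}{\min\{K,n\}}}+\frac{N+\sqrt{N\kappa}}{PK}.
\]
Below, $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\log(N\kappa Kd\log(1/\epsilon))$.

\medskip
{\bf Theorem 3.} {\it Let $\kappa\ge4$ and $\epsilon\le1/4$. Require relative error at most $\epsilon$ on every instance, with probability at least $2/3$ over the partition and the seed.

(a) $\tilde O(R_1\log(1/\epsilon))$ rounds suffice. No component is moved, and $O(1)$ vectors are broadcast or aggregated per round.

(b) If $d\ge(N\kappa K/\epsilon)^C$ for an absolute constant $C$, then $\tilde\Omega(R_1\log(1/\epsilon))$ rounds are necessary, whatever the size of the messages.}

\medskip
For (a), we would like node~1 to run all the small batches by itself. But it soon exhausts its list, and afterward the iterates depend on the samples being reused. We remove this dependence by the sample reuse principle of Jin, Karmarkar, Sidford and Wang~\cite{reuse}: an accurately solved subproblem forgets the samples that solved it. We implement the principle by rounding to a randomly shifted grid, as in~\cite{sakszhou}.

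We use the following case of \cite[Proposition~2]{slb}. Let $F$ be convex, with $(1/\eta)$-Lipschitz gradient and minimizer $w^\star$. Let $u_0=w_0$ and $u_j=w_j+\frac{j-1}{j+2}(w_j-w_{j-1})$, where $w_j$ is within distance $\delta$ of $u_{j-1}-\eta\grad F(u_{j-1})$. Then, for $j\ge1$,
\begin{equation}
F(w_j)-F(w^\star)\le\frac{2\big(\|w_0-w^\star\|+j(j+1)\delta\big)^2}{\eta\,(j+1)^2}.
\label{inexact}
\end{equation}

{\it Proof of (a).} With $C'$ a large absolute constant, set
\[
S=\lceil\log_2(\kappa/\sqrt\epsilon)\rceil,\qquad E=\lceil C'\log(\kappa dS)\rceil,\qquad Q=2\Gamma E,\qquad k=\min\{K,n/Q\},
\]
\[
\kappa'=\min\big\{\kappa,\max\{2,\,n^2/(Q^2k)\}\big\},\qquad\eta=\kappa'-1,\qquad t=\big\lceil8\sqrt{1+\kappa/\eta}\,\big\rceil .
\]

{\it (1) An outer loop that ignores the partition.} Let $F(u)=\min_w\{f(w)+\|w-u\|^2/(2\eta)\}$, and call the minimizer $\prox(u)$. Then $F$ has $(1/\eta)$-Lipschitz gradient, is $1/(\kappa+\eta)$-strongly convex, and is minimized at $w^\star$. Also $u-\eta\grad F(u)=\prox(u)$.

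A {\it stage} starts with a bound $\rho\ge\|w_0-w^\star\|$ and makes $t$ of the steps above, with $\delta=\rho/(t(t+1))$. It takes $w_j$ to be $\prox(u_{j-1})$ rounded to a cubic grid of mesh $\delta/\sqrt d$. The grid has a fresh uniform shift at each step. By (\ref{inexact}) and strong convexity, $\|w_j-w^\star\|\le t\rho/(2(j+1))$. So a stage halves $\rho$, and all its points $u_j$ lie within $3t\rho$ of $w^\star$.

Start with $\rho=\kappa\|\grad f(w^0)\|$. Since $f(w^0)-f^\star\ge\frac12\|\grad f(w^0)\|^2$, the relative error after $S$ stages is at most $\epsilon$. This {\it exact trajectory} depends only on $f$, $w^0$ and the shifts.

{\it (2) The inner solver.} To approximate $\prox(u)$, run $E$ cycles of Algorithm~1 from $u$ on the components $(\eta f_i(w)+\frac12\|w-u\|^2)/\kappa'$. They satisfy our assumptions with $\kappa'$ in place of $\kappa$. In the rest of this proof, costs refer to $\kappa'$.

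Call a batch {\it small} if its size $b$ is at most $k$. For such a batch $k\ge1$, and
\[
b\le\cost(b)\max\{k,\sqrt{k\kappa'}\}\le\cost(b)\,\sqrt2\,n/Q .
\]
The $E$ cycles cost at most $\Gamma E$. So the small batches of one solve need at most $n$ indices in all.

Node~1 supplies these indices from its list, as in~\cite{lee}. If it has used $j$ distinct indices in this solve, it repeats a uniformly chosen one with probability $j/N$. Otherwise it takes the next entry of its list. Over the random partition, the resulting indices are independent and uniform on $\{1,\ldots,N\}$. Every solve starts again from the top of the list. The other batches draw fresh indices from the shared seed, and these are evaluated by the nodes that own them. Node~1 keeps the state.

{\it (3) Rounding erases the samples.} Let $u$ be a point of the exact trajectory. It is independent of the partition and of the solver's random choices. By Theorem~1, the solver started at $u$ returns $\hat w$ with
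\[
\E\|\hat w-\prox(u)\|^2\le\kappa'2^{-E}\,\E\|u-\prox(u)\|^2\le\kappa'2^{-E}(3t\rho)^2 .
\]
Here we used $\|u-\prox(u)\|\le\|u-w^\star\|$. Two points at distance $\gamma$ are rounded differently with probability at most $d\gamma/\delta$, by a union bound over coordinates. So $\hat w$ and $\prox(u)$ are rounded differently with probability at most $6dt^3\sqrt{\kappa'}\,2^{-E/2}\le1/(6St)$. Take a union bound over the $St$ steps. With probability at least $5/6$, the computed trajectory equals the exact one.

{\it (4) Counting rounds.} A full batch puts $n$ indices on each node. By the Chernoff bound, with probability at least $5/6$, every batch of size $b$ drawn from the seed puts $\tilde O(1+b/P)$ indices on each node. A batch that is not small thus takes $\tilde O(1+b/(PK))$ rounds. Between such batches, node~1 works alone and makes $K\ge k$ evaluations per round. We can therefore charge any batch of size $b$ with
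\[
\tilde O\Big(\min\{1,b/k\}+\frac b{PK}\Big)\le\cost(b)\cdot\tilde O\Big(1+\sqrt{\kappa'/k}+\frac{N+\sqrt{N\kappa'}}{PK}\Big)
\]
rounds. A stage has $t=O(\sqrt{\kappa/\kappa'})$ solves, each of cost $\tilde O(1)$. So it takes
\[
\tilde O\Big(\sqrt{\kappa/\kappa'}\,(1+n/K)+\sqrt{\kappa/k}+\frac{\sqrt{N\kappa}}{PK}\Big)
\]
rounds. If $\kappa'=\kappa$, the first term is $1+N/(PK)$. Otherwise $\kappa'\ge n^2/(Q^2k)$, and the first term is at most $2Q\sqrt{\kappa/k}$. Since $k\ge\min\{K,n\}/Q$, each of the $S$ stages takes $\tilde O(R_1)$ rounds. \qed

\medskip
{\it Proof of (b).} Suppose an algorithm succeeds in $R$ rounds. We may assume $R\le R_1\log(1/\epsilon)$. Its graph has $W=PKR$ vertices, and we regard the partition as part of the seed. Let $|I|$ be the smaller of the number of vertices in $I$ and $n$ times the number of nodes that $I$ meets.

First, $W\ge N/4$. Otherwise, let all components equal $\|w\|^2/(2\kappa)$, start at $0$, and add a linear term in a uniformly random direction to one random component. With probability at least $3/4$, the algorithm behaves as if that term were absent. Its output in the absence of the term has relative error at least $1/2$, except with probability $2/d$. This contradicts the success requirement.

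Next, every sequence that satisfies the hypothesis of Lemma~2 has $2\Pi^2\ge1/\epsilon$. If not, $d$ is large enough for the lemma, and the algorithm fails with probability at least $1/2$. By (\ref{logcost}), every such sequence has cost $\tilde\Omega(\log(1/\epsilon))$. We apply this twice.

Take $\beta=\min\{K,n\}\le N/2$. A set with $|I|>\beta$ is not confined to one node in one round. If also $I\prec I'$, then $I'$ has no vertex in or before the first round of $I$. So there is no chain of $R+1$ such sets, which gives
\[
R=\tilde\Omega\big(\max\{1,\sqrt{\kappa/\beta}\}\log(1/\epsilon)\big).
\]
Now take $\beta=\lfloor N/2\rfloor$. There is no chain of $\lceil2W/N\rceil\le6W/N$ sets with more than $\beta$ vertices each. This gives $PKR=\tilde\Omega(\max\{N,\sqrt{N\kappa}\}\log(1/\epsilon))$. The two bounds together prove (b). \qed

\medskip
{\bf Comparison of methods.}
With $s$ local passes per round, $K=sn$ and
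\[
R_1=1+\sqrt{\frac{\kappa P}{N\min\{s,1\}}}+\frac{1+\sqrt{\kappa/N}}s .
\]
In the worst case, passes beyond the first can save only logarithmic factors in rounds. The table compares guarantees when $\kappa=N$ and $P\le\sqrt N$, with logarithms dropped.

\begin{center}
\begin{tabular}{lcc}
\hline
Method & Rounds & Parallel time, in evaluations\\
\hline
Accelerated batch gradient & $\sqrt N$ & $N^{3/2}/P$\\
Mini-batch Katyusha~\cite{katyusha} & $\sqrt N$ & $N/P$\\
Accelerated distributed SVRG, with extra data~\cite{lee} & $\sqrt P$ & $N/\sqrt P$\\
Theorem 3, $1/P\le s\le1$ & $\sqrt{P/s}$ & $N\sqrt{s/P}$\\
Theorem 3, $s=1/P$ & $P$ & $N/P$\\
\hline
\end{tabular}
\end{center}

The first two rows hold for any partition, while ours need a random one. In this regime, a full $P$-fold speedup over the best sequential method is possible with about $P$ rounds in place of $\sqrt N$. By Theorem~3(b), about $P$ rounds are also necessary for it.

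Theorem~2 also applies where there are no global rounds. Place $P$ workers with shared data on a ring. Let one evaluation, or one hop of a message, take one tick, and run for $\tau$ ticks. Then
\[
1+\capa(\G)=\Theta(1+\tau/\tau_1),\qquad \tau_1=\sqrt\kappa+\sqrt N+(N+\sqrt{N\kappa})/P .
\]
Indeed, a batch of size $b$ can be spread over the first $\min\{P,\lceil\sqrt b\rceil\}$ workers, evaluated and collected in $O(\sqrt b+b/P)=O(\tau_1\cost(b))$ ticks. Conversely, $\tau+1$ batches of size one do not fit. At most $\min\{P\tau/N,\,1+O(\tau/\sqrt N)\}$ batches of size $N$ fit, because a vertex has $O(j^2)$ successors within $j$ ticks.

Only the term $\sqrt N$ in this converse uses the shape of the ring. So for $\kappa\ge N$, a ring is as fast as a complete network, up to logarithmic factors. When $P$ is near $\sqrt N$, all scales of batch size up to $N$ take about the same total time, and the simultaneous guarantee of Theorem~1 is used in full.

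\medskip
{\bf Conclusion and discussion.}
For smooth, strongly convex finite sums with shared data, the capacity of an oracle graph determines its best linear rate up to logarithmic factors, and one method attains that rate on all graphs. For randomly partitioned data, the same ideas determine the trade-off between nodes, local steps and rounds.

Several questions remain.
(a) The logarithmic factors in our upper and lower bounds do not match, and we do not know whether those involving $d$ in Theorem~3(a) are needed.
(b) The upper bounds cover linear classifiers, but a hard component in Lemma~2 is a sum of many hinge-like terms. An algorithm that reads or transmits the examples of a linear model is outside the lower bounds and may do better.
(c) Lemma~2 allows partitioned data on any graph, but we have matched it only for synchronous rounds.
(d) We have not run experiments. The constants in Algorithm~1 were chosen to keep the proof short.

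\begin{thebibliography}{99}
\small

\bibitem{katyusha}
Z.~Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' {\em JMLR}, 2018.

\bibitem{ws16}
B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in {\em NIPS}, 2016.

\bibitem{mksb}
D.~Mahajan, S.~S. Keerthi, S.~Sundararajan, and L.~Bottou, ``A parallel SGD method with strong convergence,'' arXiv:1311.0636, 2013.

\bibitem{lee}
J.~D. Lee, Q.~Lin, T.~Ma, and T.~Yang, ``Distributed stochastic variance reduced gradient methods by sampling extra data with replacement,'' {\em JMLR}, 2017.

\bibitem{as15}
Y.~Arjevani and O.~Shamir, ``Communication complexity of distributed convex learning and optimization,'' in {\em NIPS}, 2015.

\bibitem{dane}
O.~Shamir, N.~Srebro, and T.~Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in {\em ICML}, 2014.

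\bibitem{shamir16}
O.~Shamir, ``Without-replacement sampling for stochastic gradient methods,'' in {\em NIPS}, 2016.

\bibitem{spag}
H.~Hendrikx, L.~Xiao, S.~Bubeck, F.~Bach, and L.~Massouli\'e, ``Statistically preconditioned accelerated gradient method for distributed optimization,'' in {\em ICML}, 2020.

\bibitem{graph}
B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro, ``Graph oracle models, lower bounds, and gaps for parallel stochastic optimization,'' in {\em NeurIPS}, 2018.

\bibitem{wbss}
B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro, ``The min-max complexity of distributed stochastic convex optimization with intermittent communication,'' in {\em COLT}, 2021.

\bibitem{novoselov}
K.~Novoselov, Y.~Dorn, D.~Dvinskikh, and A.~Gasnikov, ``The minimax complexity of federated optimization under interpolation: The role of oracle models,'' arXiv:2610.38354, 2026.

\bibitem{freya}
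A.~Tyurin, K.~Gruntkowska, and P.~Richt\'arik, ``Freya PAGE: First optimal time complexity for large-scale nonconvex finite-sum optimization with heterogeneous asynchronous computations,'' in {\em NeurIPS}, 2024.

\bibitem{svrg}
R.~Johnson and T.~Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in {\em NIPS}, 2013.

\bibitem{at}
A.~Auslender and M.~Teboulle, ``Interior gradient and proximal methods for convex and conic optimization,'' {\em SIAM J. Optim.}, 2006.

\bibitem{snvrg}
D.~Zhou, P.~Xu, and Q.~Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' in {\em NeurIPS}, 2018.

\bibitem{asi}
H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar, ``Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry,'' in {\em ICML}, 2021.

\bibitem{lookahead}
M.~R. Zhang, J.~Lucas, G.~Hinton, and J.~Ba, ``Lookahead optimizer: $k$ steps forward, 1 step back,'' in {\em NeurIPS}, 2019.

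\bibitem{acdfsw}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth, ``Lower bounds for non-convex stochastic optimization,'' {\em Math. Program.}, 2023.

\bibitem{reuse}
Y.~Jin, I.~Karmarkar, A.~Sidford, and J.~Wang, ``Reusing samples in variance reduction,'' arXiv:2509.02526, 2025.

\bibitem{sakszhou}
M.~Saks and S.~Zhou, ``${\rm BP_HSPACE}(S)\subseteq{\rm DSPACE}(S^{3/2})$,'' {\em J. Comput. Syst. Sci.}, 1999.

\bibitem{slb}
M.~Schmidt, N.~Le~Roux, and F.~Bach, ``Convergence rates of inexact proximal-gradient methods for convex optimization,'' in {\em NIPS}, 2011.

\end{thebibliography}

\end{document}
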